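\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A Short Convergence Proof for Hierarchical Population Games with Continuous Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Chen, Martins, and Arcak for population games played through layers of proxies. The learning rules are continuous, positively correlated, and Nash stationary. The payoff comes from a potential game, or from counterclockwise dissipative payoff dynamics whose output is bounded and Lipschitz in time. One identity and one argument show in both cases that the social state approaches the Nash equilibria within the admissible set. The original statement does not list continuity of the rules, and we show that it is false without this condition. For best response dynamics, we recover convergence in strictly contractive potential games, which include the original navigation example.
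\end{abstract}

\section{Introduction}

In a potential game, a population whose learning rule is positively correlated and Nash stationary approaches the set of Nash equilibria \cite{Sandholm2001}. Payoff mechanisms with memory were studied in \cite{Park2019}. For those that are counterclockwise dissipative (CCW) \cite{Angeli2006}, convergence under continuous rules was obtained in \cite{Martins2024} from Barbalat's lemma. Best response dynamics were added to this analysis in \cite{Hankins2025}.

Chen, Martins, and Arcak \cite{CMA} carried the theory over to hierarchies, in which decisions pass through layers of constrained proxies. They characterize rest points by a recursion over the layers, and then treat potential games and CCW payoffs separately. Their argument, the only one we know of, shows that in the limit each group either best responds or carries no mass. It then appeals to the result on rest points, which needs \emph{every} group to best respond. This leaves a gap. An empty group does not affect the social state, but it sets the payoff seen by the layer above, and so it can hide a profitable strategy. The same difficulty arises at nodes without traffic in Gallager's work on routing \cite{Gallager1977}.

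We make two contributions. First, we prove the three theorems of \cite{CMA} from a single identity. Empty groups are handled by adding a fictitious unit of mass to every proxy, with no change to the dynamics. The convergence proof allows any number of layers and any compact constraint sets, and for CCW payoffs it gives a stronger conclusion than \cite{CMA}. It uses two standard regularity conditions \cite{Park2019} that \cite{CMA} does not list: the rules are continuous, and a dynamic payoff is Lipschitz in time. The second is implicit in the use of Barbalat's lemma in \cite{CMA}. Our second contribution shows that the first cannot be dropped: the convergence theorems, as printed, fail for best response dynamics. We restore convergence for these dynamics in potential games that are strictly contractive.

The tools have precedents. The identity is a finite-horizon form of the performance difference lemma of Kakade and Langford \cite{Kakade2002}, and the added mass resembles their restart distribution. The first step of the convergence proof follows \cite{Martins2024,Hankins2025,CMA}. The second uses a bounded auxiliary function in the manner of Matrosov \cite{Matrosov1962}.

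Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation and the model. Section~\ref{sec:main} contains the proof. Section~\ref{sec:app} discusses constraints and best response dynamics.

\section{Preliminaries}\label{sec:pre}

Write $\Delta^d$ for the probability simplex in $\mathbb{R}^d$, and let $\mathcal{C}\subseteq\Delta^d$ be nonempty and compact.

\begin{definition}[Best responses and equilibria]
For $\bm\pi\in\mathbb{R}^d$ and $F:\Delta^d\to\mathbb{R}^d$, set $\BR_{\mathcal C}(\bm\pi)=\arg\max_{\bm s\in\mathcal C}\bm\pi^\top\bm s$ and $\NE_{\mathcal C}(F)=\{\bm s\in\mathcal C:\bm s\in\BR_{\mathcal C}(F(\bm s))\}$.
\end{definition}

\begin{definition}[Learning rules]
A rule $\dot{\bm s}=\mathcal V(\bm s,\bm\pi)$ has \emph{correlation} $P(\bm s,\bm\pi)=\bm\pi^\top\mathcal V(\bm s,\bm\pi)$. It is \emph{positively correlated} if $P>0$ wherever $\mathcal V\neq\bm0$. It is \emph{Nash stationary} on $\mathcal C$ if $\mathcal V=\bm0$ exactly when $\bm s\in\BR_{\mathcal C}(\bm\pi)$.
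\end{definition}

A rule with both properties satisfies $P\ge0$ and
\begin{equation}\label{eq:zero}
P=0\iff\mathcal V=\bm0\iff\bm s\in\BR_{\mathcal C}(\bm\pi).
\end{equation}
We use Barbalat's lemma in this form: a nonnegative, uniformly continuous function on $[0,\infty)$ with finite integral tends to zero \cite{Farkas2016}.

\section{Problem Formulation}\label{sec:prob}

\subsection{The hierarchy}

We recall the model of \cite{CMA}. Layer $i=1,\ldots,L$ has $n^i$ groups, with $n^1=1$, and there are $n^{L+1}=d$ final strategies. Group $v=(i,j)$ has a state $\bm s^v\in\mathcal K^v\subseteq\Delta^{d^v}$. A \emph{configuration} is an element $\bm s=(\bm s^v)_v$ of $\mathcal S=\prod_v\mathcal K^v$.

Let $\bm T^i=\mathrm{blkdiag}(\bm s^{i,1},\ldots,\bm s^{i,n^i})$. A fixed nonnegative matrix $\bm W^i$ with unit column sums sends the outputs of layer $i$ to the next layer. The masses $\bm m^i\in\Delta^{n^i}$ and the \emph{social state} $\bm x$ are given by
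\begin{equation}\label{eq:m}
\bm m^1=1,\quad \bm m^{i+1}=\bm W^i\bm T^i\bm m^i,\quad \bm x=\bm m^{L+1}.
\end{equation}
The mass $m^v$ of group $v=(i,j)$ is the $j$-th entry of $\bm m^i$. The \emph{admissible set} is $\mathcal K=\{\bm x(\bm s):\bm s\in\mathcal S\}$.

The payoff $\bm p\in\mathbb R^d$ of the final strategies is passed back through the layers by averaging. Put
\[
\bm A^i=(\bm W^L\bm T^L)\cdots(\bm W^{i+1}\bm T^{i+1})\bm W^i,
\]
so that $\bm A^L=\bm W^L$, and let $\bm A^v$ consist of the columns of $\bm A^i$ that belong to group $v$. The payoffs and dynamics of the groups are
\begin{equation}\label{eq:dyn}
\bm\pi^v=(\bm A^v)^\top\bm p,\qquad \dot{\bm s}^v=\mathcal V^v(\bm s^v,\bm\pi^v).
\end{equation}
We abbreviate $(\bm\pi^v)^\top\mathcal V^v(\bm s^v,\bm\pi^v)$ to $P^v$, and say that group $v$ \emph{best responds} if $\bm s^v\in\BR_{\mathcal K^v}(\bm\pi^v)$.

\subsection{Goal and assumptions}

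\textbf{Main Problem}: Show that $\bm x(t)$ approaches $\NE_{\mathcal K}(F)$ when $\bm p(t)$ is generated by a game $F$, either directly or through payoff dynamics.

\begin{assumption}\label{ass:sets}
Each $\mathcal K^v$ is nonempty, compact, and forward invariant, and $F$ is continuous.
\end{assumption}

\begin{assumption}\label{ass:rules}
Each $\mathcal V^v$ is positively correlated and Nash stationary on $\mathcal K^v$.
\end{assumption}

\begin{assumption}\label{ass:cont}
Each $\mathcal V^v$ is continuous.
\end{assumption}

Assumptions~\ref{ass:sets} and~\ref{ass:rules} are among the hypotheses of \cite{CMA}, which also asks for convex $\mathcal K^v$ and continuously differentiable $F$. Assumption~\ref{ass:cont} holds for the Smith and Brown--von Neumann--Nash rules, and it is built into the definition of evolutionary dynamics in \cite[Definition~8]{Park2019}. In its place, \cite{CMA} asks that each $P^v$ be Lipschitz. Example~\ref{ex:counter} shows that this is not enough.

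\section{Analysis}\label{sec:main}

Section~\ref{sub:rest} proves the identity and characterizes rest points. Section~\ref{sub:conv} proves convergence.

\subsection{An Identity and the Rest Points}\label{sub:rest}

Repeat the recursion \eqref{eq:m}, now adding one unit of mass to every entry at each stage:
\begin{equation}\label{eq:mu}
\bm\mu^1=1,\quad \bm\mu^{i+1}=\bm W^i\bm T^i\bm\mu^i+\bm1,\quad \bm z=\bm\mu^{L+1}.
\end{equation}
Like $\bm x$, the vector $\bm z$ is a polynomial in $\bm s$, so it is bounded on $\mathcal S$. Unlike $m^v$, the weight $\mu^v$ is always at least $1$.

\begin{lemma}[Difference identity]\label{lem:id}
Let $\bm s,\hat{\bm s}\in\mathcal S$, and let hats mark quantities evaluated at $\hat{\bm s}$. Then
\begin{equation}\label{eq:id}
\hat{\bm x}-\bm x=\sum_v\hat m^v\bm A^v(\hat{\bm s}^v-\bm s^v),
\end{equation}
and the same holds with $(\bm z,\mu)$ in place of $(\bm x,m)$.
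\end{lemma}

\begin{proof}
The differences $\bm\delta^i=\hat{\bm m}^i-\bm m^i$ satisfy $\bm\delta^1=0$ and
\[
\bm\delta^{i+1}=\bm W^i\bm T^i\bm\delta^i+\bm W^i(\hat{\bm T}^i-\bm T^i)\hat{\bm m}^i .
\]
Hence $\bm\delta^{L+1}=\sum_i\bm A^i(\hat{\bm T}^i-\bm T^i)\hat{\bm m}^i$, which is \eqref{eq:id}. In \eqref{eq:mu} the added $\bm1$ cancels from the differences, so the same computation applies.
\end{proof}

\begin{theorem}[Rest points]\label{thm:rest}
If every group best responds at $(\bm s,\bm p)$, then $\bm x(\bm s)\in\BR_{\mathcal K}(\bm p)$. In particular, if the rules are Nash stationary and $\bm p=F(\bm x)$, the social state of every rest point lies in $\NE_{\mathcal K}(F)$.
\end{theorem}

\begin{proof}
For every $\hat{\bm s}\in\mathcal S$, Lemma~\ref{lem:id} gives
\[
\bm p^\top(\hat{\bm x}-\bm x)=\sum_v\hat m^v(\bm\pi^v)^\top(\hat{\bm s}^v-\bm s^v)\le0.\qedhere
\]
\end{proof}

Along a solution, Lemma~\ref{lem:id} applied to difference quotients gives
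\begin{gather}
\dot{\bm x}=\sum_v m^v\bm A^v\mathcal V^v,\label{eq:xdot}\\
\bm p^\top\dot{\bm x}=\rho:=\sum_v m^vP^v,\quad
\bm p^\top\dot{\bm z}=\sigma:=\sum_v\mu^vP^v.\label{eq:rho}
\end{gather}
Under Assumptions~\ref{ass:rules} and~\ref{ass:cont}, $\rho$ and $\sigma$ are continuous nonnegative functions of $(\bm s,\bm p)$. By \eqref{eq:zero}, $\rho=0$ forces the right side of \eqref{eq:xdot} to vanish, and $\sigma=0$ forces every group to best respond.

\subsection{Static and Dynamic Payoffs}\label{sub:conv}

\begin{definition}[Potential game]
$F$ is a potential game if $F=\nabla f$ on $\Delta^d$ for some $C^1$ function $f:\mathbb R^d\to\mathbb R$.
\end{definition}

\begin{definition}[CCW payoff dynamics]
A system $\dot{\bm q}=g(\bm q,\bm x)$, $\bm p=h(\bm q,\bm x)$ with Lipschitz $g,h$ and bounded output is a payoff dynamics model (PDM) for $F$ if
\begin{equation}\label{eq:pdm}
\dot{\bm x}(t)\to\bm0\implies\bm p(t)-F(\bm x(t))\to\bm0 .
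\end{equation}
It is CCW if $\liminf_{\tau\to\infty}\int_0^\tau\dot{\bm p}^\top\bm x\,dt>-\infty$.
\end{definition}

As in \cite{Hankins2025}, we take the output of a PDM to be Lipschitz in time. This is automatic when $\bm q$ is bounded, which is the standing assumption of \cite[Assumption~1]{Park2019}.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{ass:sets}--\ref{ass:cont} hold, and suppose that either
\begin{enumerate}
\item[(a)] $\bm p=F(\bm x)$ for a potential game $F$, or
\item[(b)] $\bm p$ is the output of a CCW PDM for $F$ and is Lipschitz in time.
\end{enumerate}
Then, along every solution, $\bm x(t)$ approaches $\NE_{\mathcal K}(F)$ and
\begin{equation}\label{eq:gap}
\max_{\bm y\in\mathcal K}\ \bm p(t)^\top(\bm y-\bm x(t))\to0 .
\end{equation}
\end{theorem}

\begin{proof}
The pair $(\bm s,\bm p)$ stays in a compact set. Hence $\dot{\bm s}$ and $\dot{\bm z}$ are bounded, and $\bm p$ and $\rho$ are uniformly continuous in $t$.

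\emph{Step 1: the social state slows down.} By \eqref{eq:rho}, $\int_0^\tau\rho\,dt$ equals $[f(\bm x)]_0^\tau$ in case (a), and $[\bm p^\top\bm x]_0^\tau-\int_0^\tau\dot{\bm p}^\top\bm x\,dt$ in case (b). Both are bounded above as $\tau\to\infty$, so $\rho\to0$ by Barbalat's lemma. The right side of \eqref{eq:xdot} therefore vanishes at every limit point of $(\bm s,\bm p)$. Thus $\dot{\bm x}\to\bm0$, and $\bm p-F(\bm x)\to\bm0$ in both cases.

\emph{Step 2: all groups catch up.} Let $\bm x(t_k)\to\bar{\bm x}$ with $t_k\to\infty$, and put $\bar{\bm p}=F(\bar{\bm x})$. Choose $\ell_k\to\infty$ so slowly that $\ell_k\sup_{t\ge t_k}\|\dot{\bm x}(t)\|\to0$. Then $(\bm x,\bm p)\to(\bar{\bm x},\bar{\bm p})$ uniformly on the intervals $[t_k,t_k+\ell_k]$. Since $\bm z$ is bounded, the mean value theorem gives times $\tau_k$ in these intervals with
\[
\bar{\bm p}^\top\dot{\bm z}(\tau_k)=\frac{\bar{\bm p}^\top\big(\bm z(t_k+\ell_k)-\bm z(t_k)\big)}{\ell_k}\to0 .
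\]
By \eqref{eq:rho}, any limit point $\bar{\bm s}$ of $\bm s(\tau_k)$ has $\sigma(\bar{\bm s},\bar{\bm p})=0$, so every group best responds there. Since $\bm x(\bar{\bm s})=\bar{\bm x}$, Theorem~\ref{thm:rest} gives $\bar{\bm x}\in\BR_{\mathcal K}(F(\bar{\bm x}))$.

Every limit point of $(\bm x,\bm p)$ thus has the form $(\bar{\bm x},F(\bar{\bm x}))$ with $\bar{\bm x}\in\NE_{\mathcal K}(F)$. Both claims follow by compactness.
\end{proof}

Case (a) is \cite[Theorem~2]{CMA}, and case (b) is \cite[Theorem~3]{CMA}. In case (b), \cite{CMA} concludes convergence to $\NE_{\mathcal K}(F)$ only if $\dot{\bm x}\to\bm0$, which Step~1 shows to be automatic.

Equation \eqref{eq:gap} is the precise form of the statement $\bm x(t)\to\BR_{\mathcal K}(\bm p(t))$ in \cite{CMA}. That statement cannot refer to distance, even for $L=1$. For $F(\bm x)=-\bm x$ on $\Delta^2$, a nonconstant solution of the Smith dynamics tends to the midpoint, while its best response is always a vertex.

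\section{Constraints and Best Response Dynamics}\label{sec:app}

Theorem~\ref{thm:main} accommodates arbitrary compact convex constraints. For such a set $\mathcal C$, take the projection rule $\mathcal V(\bm s,\bm\pi)=\mathrm{proj}_{\mathcal C}(\bm s+\bm\pi)-\bm s$ of \cite{Friesz1994}. It is continuous and leaves $\mathcal C$ invariant. The variational inequality for the projection gives Nash stationarity and $P\ge\|\mathcal V\|^2$.

The navigation example of \cite{CMA} instead uses the constrained best response dynamics \cite{Chen2024}
\begin{equation}\label{eq:br}
\dot{\bm s}\in\BR_{\mathcal C}(\bm\pi)-\bm s\quad\text{for almost all }t,
\end{equation}
whose correlation is $\max_{\bm y\in\mathcal C}\bm\pi^\top(\bm y-\bm s)$. If ties are broken so that a group stays put when it best responds, this rule meets all the requirements of \cite{CMA}. It is discontinuous, however, and convergence can fail.

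\begin{example}[Failure without continuity]\label{ex:counter}
Let $\eta=\ln3$, and let $w$ be a sinusoid with $w>0$ on $(0,\eta)$ and $w(t+\eta)=-w(t)$. Put $\phi(r)=r^3w(-\ln r)$ for $r>0$ and $\phi(r)=0$ otherwise. Then $\phi$ is $C^2$ and $\phi'(0)=0$. Let $F=\nabla f$ on $\Delta^5$, where
\[
f=(x_1-x_2)\big(x_3-x_4+\phi(x_5)\big)-\tfrac13(x_3+x_4)-x_5 .
\]
The population chooses among proxies $A$, $B$, $C$, which control the final strategies $\{1,2\}$, $\{3,4\}$, $\{5\}$. Every group follows \eqref{eq:br} on its full simplex.

Define $a(t)=1-\frac32e^{-t}$ on $[0,\eta]$ and extend it continuously by $a(t+\eta)=-a(t)$. It has the sign of $w(t-t_0)$, where $t_0=\ln\frac32$. Put $b(t)=a(t-t_0)$. Then $|a|,|b|\le\frac12$ and, except at isolated times,
\begin{equation}\label{eq:ab}
\dot a=\sgn w-a,\qquad \dot b=\sgn a-b .
\end{equation}
We claim that, for all large $t$, a solution is given by
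\begin{gather*}
\bm s^{1,1}=(1-e^{-t},\,0,\,e^{-t}),\\
\bm s^A=\tfrac12(1+a,\,1-a),\qquad \bm s^B=\tfrac12(1+b,\,1-b).
\end{gather*}
Along this path, $F_1-F_2=2e^{-3t}w$ and $F_3-F_4=2(1-e^{-t})a$. By \eqref{eq:ab}, $A$ and $B$ obey \eqref{eq:br}. The payoffs that the three proxies offer to the population are
\begin{align*}
A:&\quad a\,\phi(e^{-t})\to0,\\
B:&\quad (1-e^{-t})ab-\tfrac13\le-\tfrac1{12},\\
C:&\quad (1-e^{-t})a\,\phi'(e^{-t})-1\to-1 .
\end{align*}
So $A$ is eventually the unique best choice, and $\bm s^{1,1}$ also obeys \eqref{eq:br}. Ties occur only at isolated times, so the way they are broken is irrelevant.

At the odd multiples of $\eta$ we have $a=\frac12$. Along these times,
\[
\bm x\to(\tfrac34,\tfrac14,0,0,0),\qquad F(\bm x)\to(0,0,\tfrac16,-\tfrac56,-1).
\]
This limit is not a Nash equilibrium within $\mathcal K=\Delta^5$, and \eqref{eq:gap} fails. A potential game is also a memoryless CCW PDM, so the example contradicts Theorems~2 and~3 of \cite{CMA} as printed.
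\end{example}

In the example, the empty proxy $B$ lags forever behind a moving payoff. The next result gives two conditions that rule this out. It applies to \eqref{eq:br} with any tie-breaking, and it is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Discontinuous rules]\label{prop:disc}
Let Assumption~\ref{ass:sets} hold, and let $\bm p=F(\bm x)$ for a potential game $F$. Let $\bm s(t)\in\mathcal S$ be Lipschitz with $(\bm\pi^v)^\top\dot{\bm s}^v=P^v(\bm s^v,\bm\pi^v)$ almost everywhere, where each $P^v$ is continuous, nonnegative, and zero exactly when group $v$ best responds. Then $\bm x(t)$ approaches $\NE_{\mathcal K}(F)$ if either
\begin{enumerate}
\item[(i)] all masses $m^v(t)$ stay bounded away from zero, as when $L=1$, or
\item[(ii)] $F$ is strictly contractive, that is, $(\bm x-\bm y)^\top(F(\bm x)-F(\bm y))<0$ for all distinct $\bm x,\bm y\in\Delta^d$.
\end{enumerate}
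\end{proposition}

\begin{proof}
Equation \eqref{eq:rho} holds almost everywhere, and Barbalat's lemma gives $\rho\to0$ as before. So at every limit point of $\bm s(t)$, each group of positive mass best responds. In case (i), Theorem~\ref{thm:rest} finishes the proof.

In case (ii), let $\bm s$ and $\hat{\bm s}$ be limit points at which the same groups have positive mass. Lemma~\ref{lem:id} gives $F(\bm x)^\top(\hat{\bm x}-\bm x)\le0$ and, symmetrically, $F(\hat{\bm x})^\top(\bm x-\hat{\bm x})\le0$. Adding the two forces $\bm x=\hat{\bm x}$. The limit set of $\bm x(t)$ is therefore finite. Being connected, it is a single point $\bar{\bm x}$.

It follows that $F(\bar{\bm x})^\top\dot{\bm z}=\sigma+o(1)$ almost everywhere. Since $\bm z$ is bounded, $\liminf\sigma=0$. Hence all groups best respond at some limit point of $\bm s(t)$, and Theorem~\ref{thm:rest} gives $\bar{\bm x}\in\NE_{\mathcal K}(F)$.
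\end{proof}

The congestion game in \cite[Section~V]{CMA} is a potential game on $\Delta^3$ with
\[
(\bm x-\bm y)^\top(F(\bm x)-F(\bm y))=-(x_1-y_1)^2-(x_2-y_2)^2 .
\]
It satisfies (ii), so the convergence claimed for the navigation example is correct.

\section{Conclusions}

We derived the rest-point and convergence theorems for hierarchical population games from one difference identity. For continuous rules, the true masses show that the social state slows down, and the augmented masses show that all groups then catch up. For best response dynamics, convergence fails in general potential games and holds in strictly contractive ones. Whether it holds for these dynamics in every potential game with affine payoffs is left for future work.

\end{document}
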